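# How Many Agents Must Be Trusted? Tight Worst-Case Bounds for Resilient Optimization on Directed Networks of Large Minimum Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**— Trusted agents that form a connected dominating set allow distributed optimization under any number of attackers, and in an undirected network of large minimum degree they can be a vanishing fraction of all agents. We determine how far this extends when links are directed and trust is imperfect. The network is strongly $\kappa$-connected, with in- and out-degrees at least $\delta$. At most $F$ agents are Byzantine, at most $F_t$ of them are trusted, and $s=2F_t+1\le\kappa$. The solution must give positive weight to all but $2F_t$ of the trusted agents. If $2F<\kappa$, then $3F_t+1$ trusted agents suffice. If $2F\ge\kappa$, we construct networks on which every deterministic algorithm needs a trusted fraction tending to $s/\kappa$, however large $\delta$ is. This is tight as $\delta\to\infty$: on every network, a fraction $s/\kappa+O(s^2(s+\ln\delta)/\delta)$ suffices for all $F$. For incorruptible trusted agents and unrestricted $F$, the worst-case fraction is $1/\kappa+(1-1/\kappa)\ln\delta/\delta+O(\ln\ln\delta/\delta)$.

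## I. INTRODUCTION

In distributed optimization, agents with private convex costs seek a common decision by communicating with their neighbors. When some agents are Byzantine, the usual goal is to minimize a convex combination of the honest costs. Without further assumptions, the topology limits the number of attackers that can be tolerated [3], [4].

Zhao, He and Wang [1], [2] removed this limit for undirected networks by assuming that incorruptible *trusted* agents form a connected dominating set. The idea comes from the consensus protocol of [5]. A different approach, based on stochastic trust observations, appears in [6]. Since protection is expensive, [1] closes with the observation that a highly connected network needs few trusted agents. For undirected networks this is well understood. Minimum degree $\delta$ alone gives a connected dominating set of size at most $n(\ln(\delta+1)+4)/(\delta+1)$ in a connected graph [7], [8], and the leading term is optimal [9]. The same leading term holds for 2-connected dominating sets of 2-connected graphs [10].

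For directed networks, the closest extremal results we know concern spanning out-trees, whose inner vertices carry messages from one root along single paths. Strongly connected digraphs of minimum in-degree 3 may admit only $O(\sqrt n)$ leaves [11], while 2-connected rooted digraphs of minimum in-degree 3 admit about $n/6$ [12]. Optimization asks for more than an out-tree. Information must also flow back, and it needs several disjoint routes if trusted agents can be compromised.

This paper finds the worst-case number of trusted agents in that setting. With the notation of the abstract, the contributions are as follows.

1) We construct networks on which the required number of trusted agents jumps from $3F_t+1$ to at least $(s/\kappa-o(1))n$ as soon as $2F\ge\kappa$. Thus the connectivity limit removed in [1] returns as a protection cost that no degree assumption can eliminate.

2) We prove that every strongly $\kappa$-connected digraph with in- and out-degrees at least $\delta$ has, for each $s\le\kappa$, a set of at most $sn/\kappa+O(s^2n(s+\ln\delta)/\delta)$ vertices that meets every vertex cut $s$ times. For fixed $s$ and $\kappa$, this matches the lower bound as $\delta\to\infty$.

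3) For $F_t=0$ and $2F>\delta$, we also determine the coefficient of the second-order term $\ln\delta/\delta$.

The upper bound builds on classical ideas. Uncrossing of set pairs follows Frank and Jordán [13], and augmentation in phases with witness families follows [14]. The integrality step was suggested by Schrijver's theorem on strong connectors [15], which covers its simplest case ($j=0$ below). Our contribution is to isolate, at every connectivity level, a family of cuts whose covering problem is integral, and to show that all remaining cuts are cheap to cover.

Section II formulates the problem. Section III gives the algorithm and the hard networks, and Section IV proves the bounds. Section V evaluates an example, and Section VI concludes.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Network Model

The network is a digraph $G=(V,E)$ with $n$ agents, where $(u,v)\in E$ means that $v$ receives from $u$. For $U\subseteq V$, let $N^-(U)$ be the set of agents outside $U$ with an arc into $U$. Let $N^-[v]$ and $N^+[v]$ be the in- and out-neighborhoods of $v$, each including $v$.

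A *separation* is a pair $A=(X,Y)$ of disjoint nonempty sets with no arc from $X$ to $Y$. Its *cut* is $S(A)=V\setminus(X\cup Y)$. The digraph is *strongly $\kappa$-connected* if $n>\kappa$ and every cut has at least $\kappa$ vertices. For $1\le\kappa\le\delta$, let $\mathcal G(\kappa,\delta)$ be the class of such digraphs with all in- and out-degrees at least $\delta$.

*Definition 2.1:* A set $B\subseteq V$ is a *$j$-backbone* if every cut contains at least $j$ vertices of $B$.

In a connected undirected graph that is not complete, the 1-backbones are exactly the connected dominating sets.

Let $T$ be the trusted set, and fix $0\le F_t\le F\le\infty$ with $F_t$ finite. An adversary set $V_a$ is *admissible* if $|V_a|\le F$ and $|V_a\cap T|\le F_t$. Its members may send arbitrary messages, and there are no signatures. All other agents are *honest*. The attack model of [1] is $F_t=0$, $F=\infty$.

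### B. Distributed Optimization under Adversary Attacks

Each cost $f_i:\mathbb R\to\mathbb R$ is convex, continuously differentiable and Lipschitz, with a nonempty compact set of minimizers. Algorithms are deterministic and run in synchronous rounds. Agents may know $G$, $T$, $F$ and $F_t$, and their memory and messages are unrestricted. The estimate of agent $i$ in round $k$ is $x_i(k)$.

Let $\mathrm{Opt}(\mu,\nu)$ be the set of all minimizers of convex combinations of honest costs in which at least $\nu$ honest trusted agents have weight at least $\mu$.

*Definition 2.2:* The set $T$ is *sufficient* if $|T|\ge3F_t+1$ and there are an algorithm and a constant $\mu>0$ such that, for all costs, all admissible attacks and all honest $i,i'$,
$$x_i(k)-x_{i'}(k)\to0,\qquad \operatorname{dist}\big(x_i(k),\mathrm{Opt}(\mu,|T|-2F_t)\big)\to0. \tag{1}$$

For $F_t=0$ this is the type of guarantee sought in [1], with the $|T|$ positive weights assigned to the trusted agents. The quantities $3F_t+1$ and $|T|-2F_t$ are the usual ones for a complete network on $T$ [3].

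### C. Problem of Interest

Put $s=2F_t+1$ and assume $s\le\kappa$. We study the worst-case trusted fraction
$$\tau=\limsup_{n\to\infty}\ \max_{G\in\mathcal G(\kappa,\delta),\ |V|=n}\ \min_{T\text{ sufficient}}\frac{|T|}{n}. \tag{2}$$

## III. ALGORITHM AND NETWORK DESIGN

### A. Optimization over a Backbone

The algorithm combines majority voting over disjoint paths [16] with the following result of Su and Vaidya [3, Theorem 3]. In a synchronous complete network with more than $3F_t$ agents, at most $F_t$ of them Byzantine, the $N$ honest agents can agree in finite time on a minimizer of a convex combination of their costs in which at least $N-F_t$ weights are at least $1/(2(N-F_t))$. Their procedure exchanges full descriptions of the costs.

**Algorithm 1**

1. Send each message from $u$ to $v$ directly if $(u,v)\in E$. Otherwise send it along a fixed family of internally disjoint paths, and let $v$ take the majority.
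2. Over these channels, the agents of $T$ run the procedure of [3].
3. Each trusted agent sends its result to all agents. Each agent adopts the majority value.

*Lemma 3.1:* A set $T$ with $|T|\ge3F_t+1$ is sufficient if it is an $s$-backbone, or if $2F<\kappa$.

*Proof:* Let $T$ be an $s$-backbone, and let $u\ne v$ with $(u,v)\notin E$. Suppose that $G'=G[T\cup\{u,v\}]$ has no $s$ internally disjoint paths from $u$ to $v$. By Menger's theorem, some $Z\subseteq T\setminus\{u,v\}$ with $|Z|<s$ meets all paths from $u$ to $v$ in $G'$. Let $X$ be the set reachable from $u$ in $G'-Z$, and let $Y$ be the rest of $G'-Z$. Then $(X,Y)$ is a separation of $G$ whose cut meets $T$ only in $Z$, a contradiction. So there are $2F_t+1$ such paths, and at most $F_t$ of them have an adversary as an inner vertex.

If $2F<\kappa$, use instead $2F+1$ internally disjoint paths in $G$. In both cases Step 1 simulates a synchronous complete network. Steps 2 and 3 then give (1) with $\mu=1/(2|T|)$. ■

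### B. The Hard Networks

Let $b=\delta^2$, and let $H_1,\dots,H_b$ be $\delta$-element subsets of $\{1,\dots,b\}$. Any choice gives the first-order bound. For the second-order bound we use a random choice, in the manner of [9]. For large $\delta$, put
$$\lambda=\ln\delta-2\ln\ln\delta-2,\qquad t=\lceil\delta\lambda\rceil.$$

*Lemma 3.2:* There is a constant $\delta_0$ such that, for $\delta\ge\delta_0$, the sets $H_i$ can be chosen so that every set of at most $t$ elements is disjoint from $H_i$ for more than $2t$ indices $i$.

*Proof:* Choose the $H_i$ uniformly and independently. A fixed $t$-set is disjoint from $H_i$ with probability
$$q\ge\Big(1-\frac{t}{b-\delta}\Big)^{\delta}\ge\exp\Big(-\frac{t\delta}{b-\delta-t}\Big)=e^{-\lambda-o(1)}.$$
For large $\delta$ this gives $q\ge7\ln^2\delta/\delta$. The number $N$ of such indices therefore satisfies
$$\Pr(N\le2t)\le e^{2t}\,\mathbb E e^{-N}\le e^{2t-(1-1/e)bq}\le e^{2t-4\delta\ln^2\delta}.$$
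Since $t\le\delta\ln\delta$, there are at most $b^t\le e^{2\delta\ln^2\delta}$ sets of size $t$. A union bound finishes the proof. ■

The network $G_{m,J}$ has a *center* $C$ and $m$ disjoint *arms*. Each arm consists of a *tip* and $\kappa$ *lanes*. The center and every tip are complete digraphs on $\delta+1$ vertices. Each lane is a directed path on $Jb$ vertices, divided into $J$ consecutive *segments* of $b$ vertices. We add the following arcs.

1) Every vertex of $C$ sends to the first vertex of every lane. The last vertex of a lane sends to the whole tip of its arm.
2) Within a lane, for $r<J$, the $i$-th vertex of segment $r$ receives from the vertices of segment $r+1$ whose positions are in $H_i$. Every vertex of segment $J$ receives from the whole tip of its arm.
3) Every vertex outside $C$ sends to all of $C$.

When $\delta\ge\delta_0$, the $H_i$ are taken from Lemma 3.2.

*Lemma 3.3:* $G_{m,J}\in\mathcal G(\kappa,\delta)$.

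*Proof:* The degree bounds are immediate. Delete fewer than $\kappa$ vertices. The surviving part of $C$ is a nonempty complete digraph, and every survivor reaches it. Each arm has an intact lane, so $C$ reaches the survivors of each tip. Each lane vertex has at least $\delta\ge\kappa$ in-neighbors in the next segment or in the tip. By downward induction on the segment, $C$ reaches every survivor. ■

## IV. PERFORMANCE ANALYSIS

### A. The Lower Bound

Call a nonempty set $U$ *exposed* if $|N^-(U)|\le2F$ and $|N^-(U)\cap T|\le2F_t$. The next lemma adapts the standard indistinguishability argument for cuts [16].

*Lemma 4.1:* If $T$ is sufficient, there are no three pairwise disjoint exposed sets.

*Proof:* Let $U$ be exposed. List $N^-(U)$ with the trusted agents first, and assign its members alternately to $S_0$ and $S_1$. Both sets are admissible. Let $g_c(x)=\sqrt{1+(x-c)^2}$, and consider two executions.

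- In execution 0, $V_a=S_1$ and every honest agent has cost $g_0$.
- In execution 1, $V_a=S_0$, the agents of $U$ have cost $g_0$, and all other honest agents have cost $g_1$.

Define both executions round by round, letting each adversary send what it sends as an honest agent in the other execution. The agents of $U$ then have the same views in both. By (1) applied to execution 0, their estimates tend to 0.

Suppose $|U\cap T|<|T|-2F_t$. In execution 1, every combination allowed by (1) has the form $(1-\theta)g_0+\theta g_1$ with $\theta\ge\mu$. Its minimizer increases with $\theta$ and is positive at $\theta=\mu$, which contradicts (1). Hence every exposed set contains at least $|T|-2F_t>|T|/3$ trusted agents. ■

*Lemma 4.2:* Let $T$ be sufficient for $G_{m,J}$. If $2F\ge\kappa$, then $|T|\ge(m-2)sJb$. If $2F>\delta\ge\delta_0$, then
$$|T|\ge(m-2)\big(sJb+(\kappa-s)(J-1)t\big). \tag{3}$$

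*Proof:* By Lemma 4.1, at least $m-2$ arms contain no exposed set. Fix such an arm.

Suppose that at most $2F_t$ of its lanes lie entirely in $T$. Pick one vertex in each lane, untrusted whenever possible. Let $U$ consist of the tip and all lane vertices after the picked ones. Every vertex of $N^-(U)$ is picked, so $U$ is exposed, a contradiction. Thus at least $s$ lanes lie entirely in $T$, which proves the first claim.

Now let $2F>\delta\ge\delta_0$. Fix any lane of the arm, and let $t_r$ be the number of trusted vertices in segment $r$. Suppose $t_{r+1}<t$. By Lemma 3.2, more than $2t$ vertices of segment $r$ have no trusted in-neighbor in segment $r+1$. At least $2t$ of them are not first in their segment. Each such vertex $v$ has exactly $\delta+1$ in-neighbors, and $\{v\}$ is not exposed, so its predecessor on the lane is trusted. Hence $t_r\ge2t$.

Pair each segment $r\ge2$ having $t_r<t$ with segment $r-1$. These pairs are disjoint, and each contains at least $2t$ trusted vertices. Every unpaired segment other than the first contains at least $t$. So each lane contains at least $(J-1)t$ trusted vertices, and (3) follows. ■

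### B. An Integral Family of Cuts

We build an $s$-backbone one level at a time. Throughout this subsection and the next, $G$ is strongly $\kappa$-connected, $0\le j<\kappa$, and $B$ is a $j$-backbone. A separation $A$ is *tight* if $|S(A)\cap B|=j$. The task is to add a vertex to every tight cut.

For $A=(X,Y)$ and $A'=(X',Y')$, write $A\le A'$ if $X\subseteq X'$ and $Y\supseteq Y'$. Call them *linked* if $X\cap X'\ne\emptyset$ and $Y\cap Y'\ne\emptyset$. They *cross* if they are linked and incomparable. For linked separations,
$$A\wedge A'=(X\cap X',Y\cup Y'),\qquad A\vee A'=(X\cup X',Y\cap Y')$$
are separations, and
$$\mathbf 1_{S(A\wedge A')}+\mathbf 1_{S(A\vee A')}=\mathbf 1_{S(A)}+\mathbf 1_{S(A')}. \tag{4}$$

A family is *closed* if it contains $A\wedge A'$ and $A\vee A'$ for all linked members $A,A'$. Since $B$ is a $j$-backbone, (4) shows that the tight separations form a closed family.

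The function $h(A)=|X|-|Y|$ is strictly increasing and satisfies $h(A\wedge A')+h(A\vee A')=h(A)+h(A')$. Hence, if $A$ and $A'$ cross,
$$h(A\wedge A')^2+h(A\vee A')^2>h(A)^2+h(A')^2. \tag{5}$$

*Definition 4.3:* A set $R\subseteq B$ is an *anchor set* if every $v\in V$ has sets $P(v),Q(v)\subseteq R$, each of size at least $2j+1$, such that for every tight separation $(X,Y)$,
$$v\in Y\Rightarrow P(v)\cap X=\emptyset,\qquad v\in X\Rightarrow Q(v)\cap Y=\emptyset. \tag{6}$$

For example, (6) holds whenever $P(v)\subseteq N^-[v]$ and $Q(v)\subseteq N^+[v]$. Fix an anchor set with its sets $P(v),Q(v)$. A tight separation is *deep* if, for every $v\notin B$,
$$P(v)\cap X\ne\emptyset\Rightarrow v\in X,\qquad Q(v)\cap Y\ne\emptyset\Rightarrow v\in Y. \tag{7}$$
Each implication in (7) is preserved under unions and intersections. So the deep separations also form a closed family.

A 0–1 matrix is *balanced* if it has no square submatrix of odd order with exactly two ones in each row and column.

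*Lemma 4.4:* Let $\mathcal L$ be a family of deep separations, no two of which cross. The incidence matrix of the sets $S(A)\setminus B$, $A\in\mathcal L$, is balanced.

*Proof:* We first give a test for two deep separations $A,A'$.

(∗) *If there are $u,w\notin B$ with $u\notin Y\cup Y'$ and $w\notin X\cup X'$, then $A$ and $A'$ are linked.*

Indeed, by (7) the set $Q(u)$ avoids $Y\cup Y'$. It has at least $2j+1$ elements, all in $B$, and at most $2j$ of them lie in the two cuts. So $Q(u)$ meets $X\cap X'$. Likewise $P(w)$ meets $Y\cap Y'$.

Suppose the matrix is not balanced. Then for some odd $\ell\ge3$ there are distinct $A_1,\dots,A_\ell\in\mathcal L$ and vertices $v_1,\dots,v_\ell\notin B$ such that $v_i$ lies in $S(A_i)$ and $S(A_{i+1})$ but in no other of these cuts. Indices are modulo $\ell$, and $A_i=(X_i,Y_i)$.

By (∗) with $u=w=v_i$, consecutive separations are linked and hence comparable. Since $\ell$ is odd, the comparisons cannot alternate around the cycle. After rotating or reversing the labels, we may assume $A_1\le A_2\le A_3$.

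The vertices $v_3,\dots,v_\ell$ lie in $X_2\cup Y_2$. Since $v_3\notin X_3\supseteq X_2$, we have $v_3\in Y_2$. Since $v_\ell\notin Y_1\supseteq Y_2$, we have $v_\ell\in X_2$. Thus $\ell>3$, and some $i\in\{4,\dots,\ell\}$ has $v_{i-1}\in Y_2$ and $v_i\in X_2$.

Both vertices lie in $S(A_i)$. By (∗) with $u=v_i$ and $w=v_{i-1}$, the separations $A_2$ and $A_i$ are linked. But $v_i\in X_2\setminus X_i$ excludes $A_2\le A_i$, and $v_{i-1}\in Y_2\setminus Y_i$ excludes $A_i\le A_2$. So they cross, a contradiction. ■

We use two classical theorems. A system $z\ge0$, $Mz\ge\mathbf 1$ is *totally dual integral* (TDI) if the dual of minimizing $c^{\mathsf T}z$ has an integer optimal solution for every integer $c$ with a finite minimum. The system is TDI when $M$ is balanced [17]. If it is TDI, its polyhedron has integer vertices [18].

*Lemma 4.5:* Some $W\subseteq V\setminus B$ with $|W|\le(n-|B|)/(\kappa-j)$ meets the cut of every deep separation.

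*Proof:* Consider the system
$$z\in\mathbb R_{\ge0}^{V\setminus B},\qquad\sum_{v\in S(A)\setminus B}z_v\ge1\quad\text{for all deep }A. \tag{8}$$
Each set $S(A)\setminus B$ has at least $\kappa-j$ elements, so $z\equiv1/(\kappa-j)$ is feasible. By [18], it is enough to prove that (8) is TDI.

The minimum is finite only for $c\ge0$. For integer $c\ge0$, the dual maximizes $\sum_Ay_A$ over $y\ge0$ subject to
$$\sum_{A:\,v\in S(A)}y_A\le c_v\quad\text{for all }v\notin B.$$
Its feasible set is compact. Among its optimal solutions, take one that maximizes $\sum_Ay_Ah(A)^2$.

Suppose that two separations $A,A'$ in its support cross. Subtract a small $\varepsilon>0$ from $y_A$ and $y_{A'}$, and add it to $y_{A\wedge A'}$ and $y_{A\vee A'}$. By (4) the solution remains feasible and optimal, so (5) contradicts its choice.

Thus the support satisfies Lemma 4.4. By [17], the dual restricted to this support has an integer optimal solution. It has the same value as $y$, so it is optimal for the full dual. ■

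### C. The Remaining Cuts

*Lemma 4.6:* There is a $(j+1)$-backbone $B'\supseteq B$ with
$$|B'|\le|B|+\frac{n-|B|}{\kappa-j}+(8j+12)|R|. \tag{9}$$

*Proof:* Take $W$ from Lemma 4.5. Let $\mathcal F$ be the family of tight separations whose cuts avoid $W$. It is closed by (4), and none of its members is deep.

*Step 1: Shortcuts.* For $v\notin B$, an *in-shortcut* is a pair $(r,v)$ with $r\in P(v)$. It *covers* $(X,Y)$ if $r\in X$ and $v\notin X$. An *out-shortcut* is a pair $(v,r)$ with $r\in Q(v)$. It covers $(X,Y)$ if $r\in Y$ and $v\notin Y$.

Each member of $\mathcal F$ violates (7), so some shortcut covers it. By (6), the vertex $v$ of that shortcut lies in its cut. Let $\Sigma$ be an inclusion-minimal set of shortcuts covering all of $\mathcal F$. Adding $W$ and the vertices $v$ of these shortcuts to $B$ gives a $(j+1)$-backbone. It remains to bound $|\Sigma|$.

*Step 2: Witnesses.* By minimality, each $e\in\Sigma$ has a *witness* $A_e=(X_e,Y_e)\in\mathcal F$ that is covered by $e$ and by no other member of $\Sigma$. Choose the witnesses to maximize $\sum_eh(A_e)^2$.

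Let $\chi_e(A)$ indicate that $e$ covers $A$. This is the cut function of a single arc, applied to $X$ or to $Y$. Hence, for linked separations,
$$\chi_e(A\wedge A')+\chi_e(A\vee A')\le\chi_e(A)+\chi_e(A'). \tag{10}$$

Suppose that $A_e$ and $A_{e'}$ cross. Their meet and join lie in $\mathcal F$, so both are covered by $\Sigma$. By (10), only $e$ and $e'$ can cover them, and each covers at most one. The meet and join are therefore witnesses for $e$ and $e'$ in some order, which by (5) contradicts the choice. So linked witnesses are comparable.

*Step 3: Counting.* Let $e=(r,v)$ and $e'=(r',v')$ be distinct in-shortcuts in $\Sigma$ with $A_e\le A_{e'}$. Then $v'\notin X_{e'}\supseteq X_e$, and $e'$ does not cover $A_e$. Consequently,
$$r'\in X_{e'}\setminus X_e,\quad\text{and in particular }r'\ne r. \tag{11}$$

A tight cut contains at most $j$ of the $|R|\ge2j+1$ anchors. By averaging, some $\rho\in R$ lies in $X_e\cup Y_e$ for at least half of the in-shortcuts $e\in\Sigma$. We count these in two cases.

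*Case 1: $\rho\in Y_e$.* Two such shortcuts with the same anchor $r$ would have linked, hence comparable, witnesses. This contradicts (11). So there are at most $|R|$ of them.

*Case 2: $\rho\in X_e$.* Each set $Y_e\cap R$ is nonempty, because for $v\in Y_e$ the set $P(v)$ avoids $X_e$ and has at most $j$ elements in the cut. If two of these sets intersect, the witnesses are linked, so the sets are nested. They thus form a laminar family, which has fewer than $2|R|$ distinct members.

Witnesses with the same set $Y_e\cap R$ form a chain. By (11), $X_e\cap R$ strictly increases along it, so $|S(A_e)\cap R|\in\{0,\dots,j\}$ strictly decreases. Each chain therefore has at most $j+1$ members, and this case contributes at most $2(j+1)|R|$.

Hence $\Sigma$ has at most $2(2j+3)|R|$ in-shortcuts. Exchanging $X$ with $Y$ and $P$ with $Q$ gives the same bound for out-shortcuts, and (9) follows. ■

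### D. The Optimal Fraction of Trusted Agents

*Theorem 4.7:* For every integer $1\le s\le\kappa$, every $G\in\mathcal G(\kappa,\delta)$ has an $s$-backbone of size at most
$$\Big(\frac s\kappa+\frac{104\,s^2(s+\ln\delta)}{\delta}\Big)n. \tag{12}$$
It also has a 1-backbone of size at most
$$\Big(\frac1\kappa+\Big(1-\frac1\kappa\Big)\frac{\ln\delta}{\delta}+\frac{26}{\delta}\Big)n. \tag{13}$$

*Proof:* For (12), put $a=2s-1$ and $p=(2\ln\delta+4a)/\delta$. If $p\ge1$, the backbone $V$ satisfies the bound. Otherwise $\delta>a$, and we select each vertex independently with probability $p$.

The number $N$ of selected vertices in a given $N^-[v]$ or $N^+[v]$ satisfies
$$\Pr(N<a)\le2^a\,\mathbb E2^{-N}\le2^ae^{-p\delta/2}\le\frac1{a\delta}.$$
For each neighborhood with $N<a$, add $a$ of its vertices. Taking expectations, we obtain a set $D$ that has at least $a$ vertices in every $N^-[v]$ and every $N^+[v]$, with
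$$|D|\le(p+2/\delta)n\le8n(s+\ln\delta)/\delta.$$

Start from the 0-backbone $B_0=D$. For $j=0,\dots,s-1$, apply Lemma 4.6 to $B_j$ with $R=D$, $P(v)=N^-[v]\cap D$ and $Q(v)=N^+[v]\cap D$. The resulting backbones satisfy
$$n-|B_{j+1}|\ge\frac{\kappa-j-1}{\kappa-j}\,(n-|B_j|)-(8j+12)|D|.$$
The factors lie in $[0,1]$, and their product telescopes to $1-s/\kappa$. Therefore
$$|B_s|\le\frac{sn}{\kappa}+(4s^2+8s+1)|D|\le\frac{sn}{\kappa}+13s^2|D|,$$
which proves (12).

For (13) we use a smaller anchor set. The count is a directed analogue of the one in [8]. Give the vertices independent uniform labels in $[0,1]$, and let $\sigma^\pm(v)$ be the vertex with the least label in $N^\pm[v]$. Let $B$ be the set of all values of $\sigma^-$ and $\sigma^+$. Let $R\subseteq B$ be the set of vertices fixed by at least one of the two maps.

Iterating $\sigma^-$ from $v$ ends at some $r\in R$. This gives a path from $r$ to $v$ whose vertices, except possibly $v$, lie in $B$. Put $P(v)=\{r\}$, and define $Q(v)$ from $\sigma^+$ in the same way. For $j=0$ tight cuts avoid $B$, so these paths cannot lead from $X$ to $Y$. Thus (6) holds.

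A vertex is fixed by each map with probability at most $1/(\delta+1)$, so $\mathbb E|R|\le2n/\delta$. Now put $p=\ln\delta/\delta$. Every vertex of $B$ either has label at most $p$, or is the minimum of a neighborhood whose labels all exceed $p$. Hence
$$\mathbb E|B|\le pn+2n(1-p)^{\delta+1}\le n(\ln\delta+2)/\delta.$$
Lemma 4.6 gives a 1-backbone of size at most $n/\kappa+(1-1/\kappa)|B|+12|R|$. Taking expectations proves (13). ■

*Theorem 4.8:* Let $F\ge F_t$ and $s=2F_t+1\le\kappa\le\delta$.

i) If $2F<\kappa$, any $3F_t+1$ agents form a sufficient set, and $\tau=0$.

ii) If $2F\ge\kappa$, including $F=\infty$, then
$$\frac s\kappa\le\tau\le\frac s\kappa+\frac{104\,s^2(s+\ln\delta)}{\delta}.$$

iii) If $2F>\delta\ge\delta_0$, then
$$\tau\ge\frac s\kappa+\Big(1-\frac s\kappa\Big)\frac{\ln\delta-2\ln\ln\delta-2}{\delta}.$$
If also $F_t=0$, then, with an absolute implied constant,
$$\tau=\frac1\kappa+\Big(1-\frac1\kappa\Big)\frac{\ln\delta}{\delta}+O\Big(\frac{\ln\ln\delta}{\delta}\Big).$$

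*Proof:* Part i) follows from Lemma 3.1. For the upper bounds, take a backbone from Theorem 4.7, enlarge it to $3F_t+1$ vertices if necessary, and apply Lemma 3.1.

For the lower bounds, $G_{m,J}$ lies in $\mathcal G(\kappa,\delta)$ by Lemma 3.3 and has $n=(m+1)(\delta+1)+m\kappa Jb$ vertices. Divide the bounds of Lemma 4.2 by $n$, let $m=J\to\infty$, and use $t/b\ge\lambda/\delta$. ■

*Remark 4.9:* The proof shows why the term $s/\kappa$ is absent in the setting of [1]. In an undirected graph, the sets $P(v)$ and $Q(v)$ used for (12) coincide. A vertex $v\notin B$ in a deep cut would then have all of its $2j+1$ or more anchors in that cut, which is impossible. So there are no deep separations, and $W$ can be empty.

## V. NUMERICAL ILLUSTRATION

The following values come directly from the bounds. Take $\kappa=\delta=6$ and $m=J=100$, so that $G_{m,J}$ has $2{,}160{,}707$ agents. Lemmas 3.1 and 4.2 give these numbers of trusted agents.

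| | $F=2$ | $F=3$ |
|---|---|---|
| $F_t=0$ | 1 suffices | at least 352,800 are needed |
| $F_t=1$ | 4 suffice | at least 1,058,400 are needed |

For $\kappa=2$, $\delta=10^4$, $F_t=0$ and $F=\infty$, Theorem 4.8 and (13) give $0.5\le\tau\le0.5031$. In an undirected network with the same parameters, fewer than $0.14\%$ of the agents need protection [8].

## VI. CONCLUSION

For strongly $\kappa$-connected networks with $2F_t+1\le\kappa\le2F$, the worst-case fraction of agents that must be trusted tends to $(2F_t+1)/\kappa$ as the minimum in- and out-degree grows. In this limit, tolerating $\lceil\kappa/2\rceil$ attackers costs as much as tolerating any number, and each trusted agent that may be compromised adds $2/\kappa$.

The exact second-order term is not determined here for $F_t>0$ or for $\kappa\le2F\le\delta$. Our hard networks contain agents of very large degree, so regular digraphs may be cheaper to protect. We have also not optimized the communication cost of Algorithm 1.
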